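# When is a low-SNR posterior Gaussian? Central limit theorems for Bayesian generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-dimensional projections of non-contracting posteriors in high-dimensional generalized linear models. Suppose that the design has bounded operator norm, that the log-likelihood and log-prior factors are smooth with bounded second and third derivatives, and that the posterior satisfies a Poincaré inequality at the observed data. We prove that a projection is nearly Gaussian in total variation once its posterior covariance with each linear predictor and each coefficient is small. The bound is dimension-free and needs no mean-field or convexity assumption. Without the covariance condition, every projection is close to the independent sum of a Gaussian and a combination of boundedly many predictors and coefficients. For logistic regression with a Gaussian prior, a weighted version of the condition is necessary and sufficient for asymptotic normality. For logistic regression with a smooth, strongly log-concave prior, the unweighted condition also gives a CLT for the posterior mean and a formula for frequentist coverage. In that model we verify it for delocalized directions under the Gaussian white noise design, with $p=O(n)$ and bounded true coefficients.

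## 1. Introduction

Let $X$ be an $n\times p$ design matrix with rows $x_k^\top$. In a Bayesian generalized linear model (GLM), the responses are conditionally independent and

$$y_k\mid\beta\ \text{ has likelihood }\ e^{-\ell_k(x_k^\top\beta)},\qquad \beta_1,\dots,\beta_p\ \text{ are i.i.d. with density}\ \propto e^{-\phi}.$$

The function $\ell_k$ depends on $y_k$. For instance, logistic regression has $\ell_k(\eta)=\log(1+e^\eta)-y_k\eta$. The posterior is

$$\nu(d\beta)\propto\exp\Big(-\sum_{k=1}^n\ell_k(x_k^\top\beta)-\sum_{i=1}^p\phi(\beta_i)\Big)d\beta.\tag{1.1}$$

Our interest is in the bounded signal-to-noise ratio (SNR) regime $\|X\|=O(1)$. Here the posterior does not contract, so high-dimensional Bernstein–von Mises theorems based on the Laplace approximation (e.g. Katsevich, 2023) do not apply.

Lee, Deb and Mukherjee (2025a) showed that in *linear* regression a projection $q^\top\beta$ can still be asymptotically normal in this regime. They allow any compactly supported prior and obtain an explicit centering and variance. They assume a high-temperature condition, a strong mean-field condition, and that $q$ is a delocalized approximate eigenvector of $X^\top X$. For the white noise design this means $p\ll n^{2/3}$. Their argument builds on Lee, Deb and Mukherjee (2025b) and needs a quadratic log-likelihood. They leave GLMs as an open problem.

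For GLMs, Mukherjee, Qiu and Sen (2024) study the first-order accuracy of the mean-field approximation, and Sáenz and Sur (2026) characterize finite-dimensional marginals under random designs. Sudakov (1978) and Klartag (2007) give normality for *most* projections of suitable measures, which does not settle the question for a given one. The closest general result is due to Fang, Xie and Zhao (2025). Under a Poincaré inequality, they bound the distance to normality of a given projection in terms of two- and three-point functions of tilted measures. Those functions must then be estimated in each model. For lattice Ising models, Garoni and Perez (2026) obtain optimal rates.

A simple comparison shows what is new in GLMs. Take logistic regression with $n=p$, a standard Gaussian prior, all $y_k=1$, and $q=p^{-1/2}\mathbf 1$. Consider

$$\text{Design 1: }X=I_p\qquad\text{vs}\qquad\text{Design 2: }X\text{ orthogonal with first row }q^\top.$$

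Both have $X^\top X=I_p$. Under Design 1, $q^\top\beta$ is a normalized i.i.d. sum. Under Design 2, its density is proportional to $e^{-t^2/2}/(1+e^{-t})$ for every $p$. Thus no condition on $q$ and the Gram matrix can decide normality: the influence of individual observations matters. We show that this influence is measured by a posterior covariance.

### 1.1. Main Contributions

Fix a unit vector $q$ and let $T=q^\top\beta$. We study (i) the posterior law of $T$ and (ii) the sampling law of its posterior mean. Except for the probit result, all results assume a bounded design and smooth factors (Assumption 2.1).

- Theorem 3.1 bounds the total variation distance from $T$ to a Gaussian by a power of its largest *influence*, a weighted covariance with one predictor or coefficient. The only further hypothesis is a Poincaré inequality for the observed posterior.
- Theorem 3.2 shows, under the same inequality, that any departure from normality is carried by a few predictors and coefficients.
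- Theorem 3.3 gives a necessary and sufficient condition for normality in a class of convex models. The class includes logistic regression with a Gaussian prior, for arbitrary labels and any ratio $p/n$.
- Corollary 3.4 and Theorem 3.5 verify the condition for concrete designs. These include logistic regression with a strongly log-concave prior under the Gaussian white noise design with $p=O(n)$.
- Theorem 3.6 and Corollary 4.1 give a CLT for the posterior mean and a coverage formula. They concern logistic regression with a strongly log-concave, possibly misspecified prior, when the influences vanish.
- Theorem 3.7 treats probit regression with an arbitrary prior on $[-1,1]$, including priors with atoms, when $\|X\|\le\rho<1$.

Our limits are centered and scaled by the posterior mean and variance. We do not claim closed forms for these at this level of generality.

### 1.2. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Dw=(\partial_jw_i)_{ij}$ for the Jacobian of a vector field. The total variation, Kolmogorov and 1-Wasserstein distances are $d_{TV}$, $d_{KS}$ and $d_W$. The variable $Z$ is an independent standard Gaussian, with distribution function $\Phi$.

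Unadorned $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the posterior, and

$$\delta=\mathbb ET,\qquad \upsilon=\operatorname{Var}T.$$

Constants hidden in $\lesssim$, and the exponent $\gamma\in(0,1]$, depend only on the constants in the assumptions. They may change from line to line. Limits are taken as $p\to\infty$ with those constants fixed.

## 2. Setup

We work with measures $\nu\propto e^{-V}$ on $\mathbb R^p$, where

$$V(\beta)=\tfrac12\beta^\top M\beta+\sum_{k=1}^Nf_k(\eta_k),\qquad \eta_k=a_k^\top\beta,\tag{2.1}$$

and $M$ is symmetric. Let $A$ be the matrix with rows $a_k^\top$. The posterior (1.1) has this form with $N=n+p$, where the $\eta_k$ are the linear predictors followed by the coefficients. A quadratic part of $\phi$ may be moved into $M$.

### 2.1. Assumptions

**Assumption 2.1 (bounded SNR).** Each $f_k$ is smooth, and each of its derivatives of order at least two is bounded. For some $L\ge1$,
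$$\|M\|,\ \|A\|,\ \sup|f_k''|,\ \sup|f_k'''|\le L.$$

When $\|X\|$ is bounded, this covers logistic, probit and linear regression, and regression with Student errors. It allows Gaussian priors and the continuous spike-and-slab priors of George and McCulloch (1993). It also allows any compactly supported law convolved with a Gaussian.

**Assumption 2.2 (spectral gap).** For some $K\ge1$ and all $F\in H^1(\nu)$,
$$\operatorname{Var}F\le K\,\mathbb E\|\nabla F\|^2.$$

Equivalently, the Langevin diffusion for this one posterior has relaxation time at most $K$.

**Example 2.1 (log-concave models).** Suppose the $\ell_k$ are convex and $\phi''\ge1/K$. Then Assumption 2.2 holds for every $X$ and $y$ by the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014).

**Example 2.2 (spike-and-slab).** Suppose the $\ell_k$ are convex, and $\phi$ is a $\lambda$-strongly convex function plus a function of oscillation $b$. Finite mixtures of centered Gaussians are of this type. Put $d=\max_k\sup\ell_k''\cdot\max_i\|Xe_i\|^2$.

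By the Holley–Stroock lemma, each one-dimensional conditional law has spectral gap at least $\lambda e^{-b}$. The off-diagonal part of $\nabla^2V$ is $\succeq-dI$. Helffer's criterion (see Ledoux, 2001) states that these two bounds give $\nu$ a spectral gap of at least $\lambda e^{-b}-d$. So Assumption 2.2 holds when the columns of $X$ are short enough.

The last assumption is used only for necessity. It implies Assumption 2.2.

**Assumption 2.3 (convex, saturating factors).** $M\succeq I/K$, and for every $k$,
$$|f_k'''|\le Lf_k'',\qquad \sup f_k'-\inf f_k'\le L.$$

Logistic regression with a Gaussian prior satisfies it.

### 2.2. Influence

**Definition 2.1.** Let $\kappa_k=\mathbb E|f_k'''(\eta_k)|$. The maximal influence on $T$ is

$$\iota=\max_{k\le N}\ \kappa_k\,|\operatorname{Cov}(T,\eta_k)|.$$

The weight $\kappa_k\le L$ removes Gaussian factors and discounts saturated observations. For a canonical link and $k\le n$, we have $\operatorname{Cov}(T,\eta_k)=\partial\delta/\partial y_k$. Thus $\iota\to0$ is a Bayesian relative of the leverage condition of Huber (1973).

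## 3. Main results: limiting distributions for the projection and its posterior mean

### 3.1. General designs

The data are arbitrary and fixed in this subsection.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, for every unit vector $q$,

$$d_{TV}\big(T,\ \mathrm N(\delta,\upsilon)\big)\lesssim\iota^{\gamma}.$$

Neither $n$ nor $p$ appears in the bound, and $K$ and $L$ need not be small. Since $\iota$ is a seminorm in $q$, the Cramér–Wold device gives joint normality for finitely many directions of vanishing influence.

The next result applies to every direction.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for every unit $q$ and integer $j\ge1$ there is a set $S$ of fewer than $j$ indices with the following property. If $Y$ is the best affine predictor of $T$ from $(\eta_k)_{k\in S}$ and $s^2=\operatorname{Var}(T-Y)$, then

$$d_W(T,\ Y+sZ)\lesssim j^{-\gamma}.$$

Theorem 3.1 has no unconditional converse, because two non-quadratic factors with the same $a_k$ may cancel. The next theorem shows that no cancellation is possible under Assumption 2.3, however many factors interact.

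**Theorem 3.3.** For a sequence of models satisfying Assumptions 2.1 and 2.3, and unit vectors $q$, the following are equivalent:

(a) $d_{KS}(T,\mathrm N(\delta,\upsilon))\to0$;

(b) $d_{TV}(T,\mathrm N(\delta,\upsilon))\to0$;

(c) $\max_k\ \mathbb E[f_k''(\eta_k)]\,|\operatorname{Cov}(T,\eta_k)|\to0$.

In particular, consider logistic regression with a fixed Gaussian prior and $\|X\|=O(1)$. Write $\pi_k=(1+e^{-x_k^\top\beta})^{-1}$. Then $q^\top\beta$ is asymptotically normal **if and only if**

$$\max_{k\le n}\ \mathbb E[\pi_k(1-\pi_k)]\ \big|\operatorname{Cov}(q^\top\beta,\ x_k^\top\beta)\big|\to0.$$

**Example 3.1 (indirect influence).** The covariance cannot be replaced by $q^\top x_k$. Use a standard Gaussian prior and take a unit row $x_0\perp q$. Add $n$ rows equal to $(q+x_0)/\sqrt n$, with balanced labels. Then $\|Xq\|_\infty\to0$.

The likelihood of the added rows converges, up to a constant factor, to $\exp(-(T+\eta_0)^2/8)$, where $\eta_0=x_0^\top\beta$. In the limit, $T\mid\eta_0\sim\mathrm N(-\eta_0/5,\,4/5)$. So (c) fails, and $T$ is not asymptotically normal.

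### 3.2. Deterministic and white noise designs

Let $r(X)$ and $c(X)$ be the largest absolute row sum and column sum of $X$.

**Corollary 3.4.** Let the posterior (1.1) satisfy Assumptions 2.1 and 2.2.

(a) If $r(X)\le L$ and $r(X)c(X)\le L$, then $\max_k|\operatorname{Cov}(T,\eta_k)|\lesssim\|q\|_\infty^\gamma$. Hence $d_{TV}(T,\mathrm N(\delta,\upsilon))\lesssim\|q\|_\infty^\gamma$.

(b) Suppose the prior is Gaussian with variance at most $K$ and the $\ell_k$ are convex. Put $h=\max_k\|x_k\|$. Then for every unit $q$,
$$d_{TV}(T,\mathrm N(\delta,\upsilon))\lesssim h^\gamma,\qquad \big|\upsilon-q^\top[\nabla^2V(\mathbb E\beta)]^{-1}q\big|\lesssim h.$$

Part (a) covers banded designs with bounded bandwidth and entries. It also covers the two-way layout with rows $(e_i+e_j)/\sqrt p$, $i\le p/2<j$, which under the logistic link is the Rasch model. The vector $q$ need not be an eigenvector.

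**Theorem 3.5.** Consider logistic regression with a fixed prior such that $\phi$ is as in Assumption 2.1 and $\phi''\ge1/K$. Let $X$ have i.i.d. $\mathrm N(0,1/n)$ entries, with $p\le Ln$. Let $y$ follow the logistic model with a deterministic $\beta^\star$ satisfying $\|\beta^\star\|_\infty\le L$. If $q$ is deterministic and $\|q\|_\infty\to0$, then

$$\max_{k\le n+p}|\operatorname{Cov}(T,\eta_k)|\xrightarrow{P}0,\qquad d_{TV}(T,\mathrm N(\delta,\upsilon))\xrightarrow{P}0.$$

The proportional regime, including $p>n$, is allowed, and there is no high-temperature condition.

### 3.3. The posterior mean

Now fix $X$ and let the responses be random. A subscript $y$ refers to their law.

**Theorem 3.6.** Consider logistic regression under Assumption 2.1, with $\phi''\ge1/K$. Let $y_1,\dots,y_n$ be independent Bernoulli variables with arbitrary means. Suppose that

$$\bar\iota:=\iota+\max_{k\le n}|\operatorname{Cov}(T,x_k^\top\beta)|\xrightarrow{P}0.$$

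Then, with $\varsigma^2=\operatorname{Var}_y\delta$,

$$d_W\big(\delta-\mathbb E_y\delta,\ \mathrm N(0,\varsigma^2)\big)\to0\qquad\text{and}\qquad\operatorname{Var}_y\upsilon\to0.$$

The condition on $\bar\iota$ holds in Corollary 3.4(a) when $\|q\|_\infty\to0$, and in Corollary 3.4(b) when $h\to0$. In the setting of Theorem 3.5, the conclusions hold conditionally on $X$, in probability.

### 3.4. Detour: priors with atoms

For the probit link, latent variables remove the smoothness requirement on the prior. Let $y_k\in\{\pm1\}$ have likelihood $\Phi(y_kx_k^\top\beta)$. Let the prior be any probability measure $\mu$ on $[-1,1]$, and suppose $0<\|X\|\le\rho<1$.

Fix $\tau\in(\rho,1)$ and $\lambda\in(\rho^2/\tau^2,1)$, and put $B=\lambda I-X^\top X/\tau^2$. Given a posterior draw $\beta$, sample independently $\zeta\sim\mathrm N(B\beta,B)$ and $z_1,\dots,z_n$, where $z_k$ has density proportional to

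$$e^{-(z_k-x_k^\top\beta)^2/2\tau^2}\,\Phi\big(y_kz_k/\sqrt{1-\tau^2}\big).$$

Set $\vartheta=X^\top z/\tau^2+\zeta$.

**Theorem 3.7.** In this setting, $d_W(T,\mathrm N(\delta,\upsilon))\to0$ whenever

$$\max_k|\operatorname{Cov}(T,z_k)|+\max_i|q_i+\operatorname{Cov}(T,\vartheta_i)|\to0.\tag{3.1}$$

Condition (3.1) holds for all labels if $r(X)\le L$, $r(X)c(X)\le\rho^2$ and $\|q\|_\infty\to0$.

## 4. Application: credible intervals

Let $c_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\mathcal I=[\delta\pm c_\alpha\sqrt\upsilon]$. By Theorem 3.1, $\mathcal I$ has posterior probability $1-\alpha+O(\iota^\gamma)$. The diagnostic $\iota$ involves only moments of the observed posterior.

**Corollary 4.1.**

(a) Suppose $\beta^\star$ is drawn from the prior and $y$ from the model, and that Assumptions 2.1 and 2.2 hold for every $y$. Then
$$|\mathbb P(q^\top\beta^\star\in\mathcal I)-(1-\alpha)|\lesssim(\mathbb E_y\iota)^\gamma.$$

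(b) In the setting of Theorem 3.6, suppose $\liminf\varsigma>0$. For a deterministic $\beta^\star$, put $b=\mathbb E_y\delta-q^\top\beta^\star$ and $\bar\upsilon=\mathbb E_y\upsilon$. Then
$$\mathbb P_y(q^\top\beta^\star\in\mathcal I)=\Phi\Big(\frac{c_\alpha\sqrt{\bar\upsilon}-b}{\varsigma}\Big)-\Phi\Big(\frac{-c_\alpha\sqrt{\bar\upsilon}-b}{\varsigma}\Big)+o(1).$$

Part (b) allows both the prior and the link to be misspecified.

## 5. Proof overview and technical challenges

The representation of Helffer and Sjöstrand (1994) provides a vector field $w$ with $\operatorname{Cov}(T,F)=\mathbb E[w^\top\nabla F]$. Then $q^\top w$ is a Stein kernel for $T$ (cf. Chatterjee, 2009; Courtade, Fathi and Pananjady, 2019). It therefore suffices to show that $Dw$ is small in operator norm.

Differentiating the equation for $w$ controls $Dw$ by the random variables $a_k^\top w$. Our hypothesis concerns only their means, and their fluctuations are in turn controlled by $Dw$. This loop closes only under a smallness condition.

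We avoid the loop by approaching $w$ along a flow that starts at the constant field $\mathbb Ew$ and keeps its mean fixed. The Lagrange multiplier is constant in space, so it drops out of the equation for the Jacobian. The flow converges exponentially in $L^2$, while the Schatten 4-norm of its Jacobian starts at zero and grows at most exponentially from a small source. Stopping at a time of order $\log(1/\iota)$ gives the theorem.

Balancing an $L^2$ estimate against a crude higher-moment estimate is the idea behind the inequality of Meyers (1963). That inequality and the Helffer–Sjöstrand representation are familiar tools for CLTs on lattices (Naddaf and Spencer, 1997; Biskup, Salvi and Wolff, 2014).

For necessity, we delete the curvature of the influential factors from the equation for $w$, while keeping the measure unchanged. This defines an increasing sequence of variances. Because the deleted factors have bounded slope, the limit of that sequence governs the far tails of $T$. An influential factor makes the limit strictly larger than $\upsilon$, which is impossible for a Gaussian.

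## 6. Discussion

For smooth GLMs with a bounded design and a spectral gap, normality of a posterior projection can be certified from posterior covariances. For logistic regression with a Gaussian prior, the weighted criterion is exact.

Several questions remain open. Our exponent $\gamma$ deteriorates as $K$ and $L$ grow, and we do not know whether it must. Poisson regression violates Assumption 2.1. Priors with atoms are treated for the probit link but not the logistic link. Finally, estimating the bias $b$ in Corollary 4.1 would be a step toward calibrating these intervals under misspecification.

## Appendix A. Proof of results in Sections 3 and 4

Section A.1 states three tools, which are proved in Appendix B. The remaining subsections deduce the main results from them.

### A.1. Preliminaries

Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$. This is a nonnegative self-adjoint operator on $L^2(\nu)$, and it acts on vector fields coordinatewise. For $S\subset\{1,\dots,N\}$, put

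$$H_S=M+\sum_{k\notin S}f_k''(\eta_k)a_ka_k^\top,\qquad \mathcal B_S(w)=\mathbb E\big[\|Dw\|_F^2+w^\top H_Sw\big].$$

Then $\|H_S\|\lesssim1$, $H:=H_\emptyset=\nabla^2V$, and $\mathcal B_S$ is the quadratic form of $\mathcal L+H_S$. The semigroup $\mathcal Q_t=e^{-t(\mathcal L+H_S)}$ has the Feynman–Kac representation

$$\mathcal Q_tw(x)=\mathbf E_x[R_t^\top w(\xi_t)],\qquad d\xi_t=-\nabla V(\xi_t)dt+\sqrt2\,dW_t,\qquad \dot R_t=-H_S(\xi_t)R_t,\tag{A.1}$$

with $\xi_0=x$ and $R_0=I$.

The noise is additive, so the derivatives of $\xi_t$ and $R_t$ in $x$ obey deterministic Grönwall bounds. Hence $\mathcal Q_t$ preserves the space $C_b^\infty$ of bounded smooth fields with bounded derivatives, locally uniformly in $t$. Assumption 2.2 gives $\nu$ exponential tails, which justifies integration by parts for such fields.

Call $S$ *admissible* if $S=\emptyset$ or if $H_S\succeq I/K$ everywhere. The next three statements assume Assumptions 2.1 and 2.2, and $\|q\|\le1$.

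**Lemma A.1.** Let $S$ be admissible.

(a) There is a closed $\mathcal Q_t$-invariant subspace $\mathcal W\subset L^2(\nu;\mathbb R^p)$, containing the constants, on which $\|\mathcal Q_t\|\le e^{-t/K}$ and $\mathcal B_S(v)\ge\mathbb E\|v\|^2/K$. The field $w=\int_0^\infty\mathcal Q_tq\,dt$ solves $(\mathcal L+H_S)w=q$, and $\mathbb E\|w\|^2+\mathbb E\|Dw\|_F^2\lesssim1$.

(b) For $S=\emptyset$ and $F\in H^1(\nu)$,
$$\operatorname{Cov}(q^\top\beta,F)=\mathbb E[w^\top\nabla F].\tag{A.2}$$
Also, $\|z\|^2\lesssim\operatorname{Var}(z^\top\beta)\le K\|z\|^2$ for all $z$.

(c) Suppose $H,H_S\succeq I/K$ everywhere. Then $w\in C_b^\infty$, and $\|w\|+\|Dw\|\lesssim1$ pointwise. Moreover, $z^\top\beta$ is sub-Gaussian with variance proxy $K\|z\|^2$.

(d) If $\mathbb EF=0$ and $F,\nabla F\in L^4(\nu)$, then $\mathbb EF^4\le18K^2\,\mathbb E\|\nabla F\|^4$.

The following is the main estimate.

**Proposition A.2.** Let $S$ be admissible, let $w$ be as in Lemma A.1(a), and put $\epsilon=\max_{k\notin S}\kappa_k|a_k^\top\mathbb Ew|$. Then

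$$\mathbb E\|Dw\|^2\lesssim\epsilon^\gamma,\qquad\text{and hence}\qquad \operatorname{Var}(z^\top w)\lesssim\|z\|^2\epsilon^\gamma\quad\text{for all }z.$$

**Lemma A.3.** Let $\|\cdot\|_*$ be a norm such that $\|H(\beta)v\|_*\lesssim\|v\|_*$ and $|a_k^\top v|\lesssim\|v\|_*$ for all $\beta,v,k$. Then

$$\max_k|\operatorname{Cov}(q^\top\beta,\eta_k)|\lesssim\|q\|_*^\gamma.$$

### A.2. Gaussian approximation

*Proof of Theorem 3.1.* Take $S=\emptyset$. By (A.2), $a_k^\top\mathbb Ew=\operatorname{Cov}(T,\eta_k)$ and $q^\top\mathbb Ew=\upsilon$. In particular $\epsilon=\iota$.

Let $W=(T-\delta)/\sqrt\upsilon$, which has a density. For a Borel set $E$, the Stein equation $g'(x)-xg(x)=1_E(x)-\mathbb P(Z\in E)$ has a solution with $|g'|\le2$. By (A.2), $\mathbb E[Wg(W)]=\mathbb E[q^\top w\,g'(W)]/\upsilon$. Therefore

$$d_{TV}(W,Z)\le\frac2\upsilon\sqrt{\operatorname{Var}(q^\top w)}.$$

Lemma A.1(b) and Proposition A.2 finish the proof. ∎

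*Proof of Theorem 3.2.* Let $U_0=T-\delta$. Given $U_l$, choose $k_{l+1}$ to maximize $|\operatorname{Cov}(U_l,\eta_k)|$. Let $U_{l+1}$ be the residual of $T$ after affine regression on $\eta_{k_1},\dots,\eta_{k_{l+1}}$.

Each step lowers the variance by at least $\max_k\operatorname{Cov}(U_l,\eta_k)^2/(KL^2)$. So for some $l<j$, the residual $U=U_l$ satisfies $\max_k|\operatorname{Cov}(U,\eta_k)|\lesssim j^{-1/2}$.

Write $U=u^\top(\beta-\mathbb E\beta)$ and $Y=T-U$. Lemma A.1(b) gives $\|u\|\lesssim1$. Let $w=(\mathcal L+H)^{-1}u$. Then $\mathbb E[u^\top w]=s^2$ and $\mathbb E[(q-u)^\top w]=\operatorname{Cov}(U,Y)=0$.

For $g$ with bounded second derivative, put $\Xi_t=Y+\sqrt t\,U+\sqrt{1-t}\,sZ$. By (A.2) and Gaussian integration by parts,

$$\frac d{dt}\mathbb Eg(\Xi_t)=\frac12\mathbb E\Big[g''(\Xi_t)\Big(u^\top w-s^2+\frac{(q-u)^\top w}{\sqrt t}\Big)\Big].$$

Apply Proposition A.2 to a constant multiple of $u$ and integrate over $t\in(0,1)$. This gives $|\mathbb Eg(T)-\mathbb Eg(Y+sZ)|\lesssim\|g''\|_\infty j^{-\gamma}$. Mollifying a 1-Lipschitz function at scale $h$ yields $d_W\lesssim h+j^{-\gamma}/h$. Optimize over $h$. ∎

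### A.3. Necessity

*Proof of Theorem 3.3.* Put $\omega_k=\mathbb Ef_k''(\eta_k)$. Since $\kappa_k\le L\omega_k$, Theorem 3.1 shows that (c) implies (b). Clearly (b) implies (a).

Suppose that (a) holds and (c) fails. Along a subsequence, $\upsilon\to\upsilon_\infty$, and there is an index $k_1$ with $\omega_{k_1}|\operatorname{Cov}(T,\eta_{k_1})|\ge\epsilon_0>0$. Every set $S$ is admissible. Append $p$ zero factors, so that indices do not run out below.

**Step 1: deleting curvature.** For $j\ge0$, define

$$S_j=\{k_1,\dots,k_j\},\qquad w_j=(\mathcal L+H_{S_j})^{-1}q,\qquad Q_j=q^\top\mathbb Ew_j,\qquad u_j(k)=a_k^\top\mathbb Ew_j.$$

For $j\ge1$, the next index $k_{j+1}$ maximizes $|u_j(k)|$ over $k\notin S_j$. Note that $Q_0=\upsilon$ and $Q_j\le K$. For $i\le j$, expanding the quadratic form gives

$$Q_j-Q_i=\mathcal B_{S_j}(w_j-w_i)+\sum_{k\in S_j\setminus S_i}\mathbb E\big[f_k''(\eta_k)(a_k^\top w_i)^2\big].\tag{A.3}$$

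So $Q_j$ is nondecreasing, and $\mathbb E\|w_j-w_i\|^2\le K(Q_j-Q_i)$.

For $k=k_1$, the function $\log f_k''$ is $L$-Lipschitz and $\eta_k$ is sub-Gaussian. Hence $\omega_k\,\mathbb E[1/f_k''(\eta_k)]\lesssim1$. By (A.3) and Cauchy–Schwarz,

$$Q_1-Q_0\ge\frac{u_0(k)^2}{\mathbb E[1/f_k''(\eta_k)]}\gtrsim\omega_ku_0(k)^2\ge\epsilon_0^2/L.$$

Pass to a diagonal subsequence along which, for all $j$ and $l$,

$$Q_j\to Q_j^\infty\qquad\text{and}\qquad\|a_{k_l}^\top w_j\|_{L^2(\nu)}\to\theta_j(l).$$

Then $Q_j^\infty\uparrow Q^\infty>\upsilon_\infty$. The sequences $\theta_j$ are bounded in $\ell^2$, and $\|\theta_j-\theta_i\|^2\le KL^2(Q_j^\infty-Q_i^\infty)$. So they converge in $\ell^2$ to some $\theta$.

From now on, $o(1)$ denotes a term that vanishes when first $p\to\infty$ and then $j\to\infty$. Since $\theta_j(j+1)\to0$, the greedy choice gives $\max_{k\notin S_j}|u_j(k)|=o(1)$. Proposition A.2 therefore yields

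$$\mathbb E\|Dw_j\|^2+\operatorname{Var}(q^\top w_j)+\sum_{k\in S_j}\operatorname{Var}(a_k^\top w_j)=o(1).\tag{A.4}$$

For the last sum, apply the proposition to its first $i$ terms. The remaining terms contribute at most $\sum_{l>i}\theta(l)^2+o(1)$, and $i$ is arbitrary.

**Step 2: tilting.** Let $\nu_t\propto e^{tT}\nu$, with expectation $\mathbb E_t$, and let $\Lambda(t)=\log\mathbb Ee^{t(T-\delta)}$. Since $0\le\Lambda(t)\le Kt^2/2$, we have $\|d\nu_t/d\nu\|_{L^2(\nu)}\le e^{Kt^2}$.

The measure $\nu_t$ has the same Hessian $H$, and its operator is $\mathcal L_t=\mathcal L-tq\cdot\nabla$. By Lemma A.1(c), the field $v_t=(\mathcal L_t+H)^{-1}q$ is bounded by a constant, and $w_j\in C_b^\infty$. Moreover,

$$(\mathcal L_t+H)w_j=q-t(Dw_j)q+\sum_{k\in S_j}f_k''(\eta_k)(a_k^\top w_j)a_k.$$

Pair this with $v_t$ in $L^2(\nu_t)$. Self-adjointness and the identity $\mathbb E_t[q^\top v_t]=\Lambda''(t)$ give

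$$\mathbb E_t[q^\top w_j]=\Lambda''(t)-t\,\mathbb E_t[v_t^\top(Dw_j)q]+\sum_{k\in S_j}\mathbb E_t\big[f_k''(\eta_k)(a_k^\top v_t)(a_k^\top w_j)\big].$$

Fix $R>0$. By (A.4) and Cauchy–Schwarz, we may drop the term with $Dw_j$ and replace $w_j$ by $\mathbb Ew_j$. The error is $o(1)$, uniformly in $t\in[0,R]$. Also, (A.2) for $\nu_t$ gives

$$\mathbb E_t[f_k''(\eta_k)\,a_k^\top v_t]=\frac d{dt}\mathbb E_tf_k'(\eta_k).$$

Averaging over $t\in[0,R]$, we obtain

$$Q_j-\frac{\Lambda'(R)}R=\sum_{k\in S_j}u_j(k)\chi_k+o(1),\qquad \chi_k=\frac{\mathbb E_Rf_k'(\eta_k)-\mathbb Ef_k'(\eta_k)}R.\tag{A.5}$$

**Step 3: conclusion.** Assumption 2.3 gives $|\chi_k|\le L/R$. The formula for $\frac d{dt}\mathbb E_tf_k'$ gives $\|\chi\|\lesssim1$, uniformly in $R$. By (a) and the uniform sub-Gaussian bound, $\Lambda'(R)/R\to\upsilon_\infty$. Splitting the sum in (A.5) after $i$ terms, we find

$$Q^\infty-\upsilon_\infty\lesssim\frac{\sqrt i}R+\Big(\sum_{l>i}\theta(l)^2\Big)^{1/2}.$$

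Let $R\to\infty$ and then $i\to\infty$. This contradicts $Q^\infty>\upsilon_\infty$. ∎

### A.4. Concrete designs

*Proof of Corollary 3.4.* (a) The absolute row sums of $H=X^\top\operatorname{Diag}(\ell_k'')X+\operatorname{Diag}(\phi'')$ are $\lesssim r(X)c(X)+1$. Apply Lemma A.3 with the sup norm, and then Theorem 3.1.

(b) The prior factors have $\kappa_k=0$, and $|\operatorname{Cov}(T,x_k^\top\beta)|\le Kh$. This gives the first bound.

For the second, put $\bar H=H(\mathbb E\beta)\succeq I/K$. Averaging $(\mathcal L+H)w=q$ gives $q-\bar H\,\mathbb Ew=\mathbb E[(H-\bar H)w]$. For a unit vector $z$,

$$|z^\top\mathbb E[(H-\bar H)w]|\le L\Big(\sum_{k\le n}(x_k^\top z)^2\operatorname{Var}\eta_k\Big)^{1/2}\big(\mathbb E\|Xw\|^2\big)^{1/2}\lesssim h.$$

Multiply the identity by $q^\top\bar H^{-1}$ and use $\upsilon=q^\top\mathbb Ew$. ∎

*Proof of Theorem 3.5.* There is a constant $C_0$ such that $\|X\|\le C_0$ with probability tending to one. On this event Theorem 3.1 applies, so it suffices to bound the covariances.

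Write $\mathbf E$ for expectation over the data. We use the following form of Lemma A.1(d): a 1-Lipschitz function of an $n$-strongly log-concave vector has fourth central moment $O(n^{-2})$.

**Observations.** Let $\nu^{(k)}$ be the posterior without observation $k$. It is independent of $x_k$. Center $\beta$ under $\nu^{(k)}$ to get $\bar\beta$, and put

$$\xi=x_k^\top\bar\beta,\qquad \chi_k(s)=\mathbb E^{(k)}\big[q^\top\bar\beta\,e^{\mathrm is\xi}\big].$$

As a function of $x_k$, $\chi_k(s)$ is $K|s|$-Lipschitz. Its average over $x_k$ is $\operatorname{Cov}^{(k)}(T,e^{-s^2\|\bar\beta\|^2/2n})$, which has modulus at most $K|s|/\sqrt n$ by the Poincaré inequality. Hence $\mathbf E|\chi_k(s)|^4\lesssim s^4/n^2$.

By Minkowski's inequality, $J_k=\int|\chi_k(s)|(1+|s|)^{-3}ds$ satisfies $\mathbf EJ_k^4\lesssim n^{-2}$. Thus $\max_kJ_k\to0$ in probability.

On $\{\|X\|\le C_0\}$, the variable $\xi$ is uniformly sub-Gaussian under $\nu^{(k)}$. Write $d\nu/d\nu^{(k)}=\varrho(\xi)$. The first three derivatives of $\log\varrho$ are bounded by one, and $\mathbb E^{(k)}\varrho=1$ forces $\varrho(0)\lesssim1$. We have

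$$\operatorname{Cov}(T,\eta_k)=\mathbb E^{(k)}[q^\top\bar\beta\,F(\xi)],\qquad F(u)=(u-\mathbb E\xi)\varrho(u),$$

where $F$ and its first three derivatives are $O(e^{2|u|})$. Cut $F$ off smoothly outside $[-R,R]$. The truncated function has Fourier transform at most $C_R(1+|s|)^{-3}$ in modulus. Fourier inversion and the tail bound give

$$|\operatorname{Cov}(T,\eta_k)|\le C_RJ_k+O(e^{-R}).$$

Since $R$ is arbitrary, the maximum over $k\le n$ tends to zero in probability.

**Coefficients.** Fix $i$ and let $g=Xe_i$. Let $\mathcal G$ be generated by $y$ and the remaining columns $X_{-i}$. Work conditionally on $\mathcal G$, on the event $\|X_{-i}\|\le C_0$.

The entries of $g$ are then independent, with densities proportional to $\exp(-ng_k^2/2-\ell_k(o_k+\beta_i^\star g_k))$ for $\mathcal G$-measurable numbers $o_k$. These densities are $n$-strongly log-concave. Integration by parts gives $|\mathbf Eg_k|\le L/n$.

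For $h\in\mathbb R^n$, let $\mathbb E_h$ refer to the posterior of $\beta_{-i}$ with predictors $X_{-i}\beta_{-i}+h$. Put $T'=q_{-i}^\top\beta_{-i}$ and $\Theta(h)=\mathbb E_hT'$. The function $\Theta$ is $\mathcal G$-measurable, and $\mathbb E[T\mid\beta_i=s]=q_is+\Theta(sg)$. Differentiation gives

$$\partial_k\Theta=-\operatorname{Cov}_h(T',\ell_k'),\qquad \partial_k^2\Theta=\operatorname{Cov}_h\big(T',(\ell_k'-\mathbb E_h\ell_k')^2-\ell_k''\big).$$

Each is a covariance with an $O(1)$-Lipschitz function of the $k$th predictor. Applying the Poincaré inequality to linear combinations of these functions yields

$$\sum_k\big[(\partial_k\Theta)^2+(\partial_k^2\Theta)^2\big]\lesssim1\qquad\text{for every }h.$$

The one-dimensional Poincaré inequality for each $g_k$ now gives

$$\Big|\frac d{ds}\mathbf E\Theta(sg)\Big|\le\frac Ln\sum_k\mathbf E|\partial_k\Theta(sg)|+\frac{|s|}n\sum_k\big(\mathbf E[\partial_k^2\Theta(sg)^2]\big)^{1/2}\lesssim\frac{1+|s|}{\sqrt n}.$$

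Together with concentration, this shows that $\Theta(sg)-\Theta(0)$ has $L^4$ norm $O((|s|+s^2)/\sqrt n)$. So

$$J_i'=\Big(\int(\Theta(sg)-\Theta(0))^2e^{-|s|}ds\Big)^{1/2}$$

has fourth moment $O(n^{-2})$. A union bound gives $\max_iJ_i'=O_P(n^{-1/4})$.

The marginal posterior density of $\beta_i$ is proportional to $e^{-\phi-\Psi_i}$. The function $\Psi_i$ is convex by Prékopa's theorem, and $\Psi_i''\le\|g\|^2/4$. On $\{\|X\|\le C_0\}$, this density is therefore $O(e^{K|\Psi_i'(0)|}e^{-|s|})$.

The number $\Psi_i'(0)=\sum_kg_k\,\mathbb E_{h=0}\ell_k'$ is conditionally sub-Gaussian, with bounded mean and variance proxy. Hence $\max_i|\Psi_i'(0)|=O_P(\sqrt{\log n})$. Finally,

$$\max_i|\operatorname{Cov}(T,\beta_i)|\lesssim\|q\|_\infty+\max_ie^{K|\Psi_i'(0)|}J_i'\xrightarrow{P}0.\qquad∎$$

### A.5. The posterior mean and coverage

*Proof of Theorem 3.6.* For a function $F$ of $y$, let $\Delta_kF=F|_{y_k=1}-F|_{y_k=0}$. Write $\Delta F=(\Delta_kF)_k$ and $\Delta^2F=(\Delta_k\Delta_lF)_{kl}$. The latter matrix has zero diagonal.

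**Step 1: discrete derivatives.** We claim that, for every $y$,

$$\|\Delta\delta\|+\|\Delta^2\delta\|_F\lesssim1,\qquad \|\Delta\delta\|_\infty+\|\Delta^2\delta\|+\|\Delta\upsilon\|\lesssim\bar\iota^{\,\gamma}.\tag{A.6}$$

Flipping $y_k$ multiplies the posterior by $\varrho_k=e^{s_k\eta_k}/\mathbb Ee^{s_k\eta_k}$, where $s_k=1-2y_k$. By sub-Gaussianity, each fixed positive or negative moment of $\varrho_k$ is $O(1)$. Put $\bar\varrho=(\varrho_k-1)_{k\le n}$ and $\bar T=T-\delta$, and define

$$d=\mathbb E[\bar T\bar\varrho],\qquad P=\mathbb E[\bar\varrho\bar\varrho^\top],\qquad \Gamma=\mathbb E[\bar T\bar\varrho\bar\varrho^\top].$$

For a unit vector $b$, let $F_b=b^\top\bar\varrho$. Then $\|\nabla F_b\|^2\le L^2\sum_kb_k^2\varrho_k^2$. With Lemma A.1(d), this gives $\mathbb E\|\nabla F_b\|^4+\mathbb EF_b^4\lesssim1$. Hence $\|d\|+\|P\|\lesssim1$.

For a symmetric matrix $E$,

$$\operatorname{Var}(\bar\varrho^\top E\bar\varrho)\lesssim\sum_k\mathbb E[\varrho_k^2(E\bar\varrho)_k^2]\lesssim\|E\|_F^2.$$

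By duality, $\|\Gamma\|_F\lesssim1$.

Let $w=(\mathcal L+H)^{-1}q$. Proposition A.2 and Lemma A.1(c) give

$$\mathbb E\|Dw\|^4+\max_{k\le n}\mathbb E(x_k^\top w)^4\lesssim\bar\iota^{\,\gamma}.$$

Since $d_k=s_k\mathbb E[\varrho_kx_k^\top w]$, we get $\|d\|_\infty\lesssim\bar\iota^{\,\gamma}$. Next,

$$\nabla(w^\top\nabla F_b)=(Dw)^\top\nabla F_b+\sum_kb_k\varrho_k(x_k^\top w)x_k.$$

The Poincaré and Cauchy–Schwarz inequalities give $\operatorname{Var}(w^\top\nabla F_b)\lesssim\bar\iota^{\,\gamma}$. By (A.2),

$$b^\top\Gamma b=2\operatorname{Cov}(F_b,w^\top\nabla F_b),\qquad \mathbb E[\bar T^2F_b]=\operatorname{Cov}(q^\top w,F_b)+\operatorname{Cov}(T,w^\top\nabla F_b).$$

Therefore $\|\Gamma\|+\|\mathbb E[\bar T^2\bar\varrho]\|\lesssim\bar\iota^{\,\gamma}$.

Bayes' formula gives $s_k\Delta_k\delta=d_k$ and $s_k\Delta_k\upsilon=\mathbb E[\bar T^2\bar\varrho_k]-d_k^2$. For $k\ne l$, it gives

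$$s_ks_l\Delta_k\Delta_l\delta=\frac{\tilde\Gamma_{kl}}{1+P_{kl}},\qquad \tilde\Gamma=\Gamma-\operatorname{Diag}(d)P-P\operatorname{Diag}(d).$$

Here $\|\tilde\Gamma\|\lesssim\bar\iota^{\,\gamma}$, $\|\tilde\Gamma\|_F\lesssim1$ and $1+P_{kl}=\mathbb E\varrho_k\varrho_l\gtrsim1$. The ratio differs from $\tilde\Gamma_{kl}$ by $O(|\tilde\Gamma_{kl}P_{kl}|)$. These errors form a symmetric matrix with absolute row sums $O(\|\tilde\Gamma\|\|P\|)$. Deleting a diagonal at most doubles an operator norm. This proves (A.6).

**Step 2: Stein's method.** Let $y^u$ keep each coordinate of $y$ with probability $u$ and resample it otherwise. Put $v_k=\operatorname{Var}_yy_k$. Expansion in the product basis gives

$$\operatorname{Cov}_y(F,G)=\int_0^1\sum_kv_k\,\mathbb E_y[\Delta_kG(y)\,\Delta_kF(y^u)]\,du.$$

Set $\tau_u=\sum_kv_k\Delta_k\delta(y)\Delta_k\delta(y^u)$, so that $\int_0^1\mathbb E_y\tau_u\,du=\varsigma^2\lesssim1$.

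Changing the pair $(y_l,y_l^u)$ adds $0$ or $\pm1$ times the $l$th column of $\Delta^2\delta$ to each of the two gradients. By (A.6), the squares of the resulting changes in $\tau_u$ sum over $l$ to $O(\|\Delta^2\delta(y)\|^2+\|\Delta^2\delta(y^u)\|^2)$. Since $\bar\iota$ is bounded and tends to zero in probability, the Efron–Stein inequality gives $\sup_u\operatorname{Var}_y\tau_u\to0$. It also gives $\operatorname{Var}_y\upsilon\to0$.

Apply the covariance formula with $F=\delta$ and $G=e^{\mathrm it(\delta-\mathbb E_y\delta)}$. We have $\Delta_kG=\mathrm itG\Delta_k\delta+O(t^2(\Delta_k\delta)^2)$, and the remainders contribute $o(1)$ by (A.6). So $\varphi(t)=\mathbb E_yG$ satisfies $\varphi'(t)+t\varsigma^2\varphi(t)\to0$ locally uniformly.

It follows that $\varphi(t)-e^{-\varsigma^2t^2/2}\to0$. The variances are bounded, so this implies convergence in $d_W$. ∎

*Proof of Corollary 4.1.* In (a), the conditional law of $\beta^\star$ given $y$ is $\nu$. Average Theorem 3.1 over $y$ and use Jensen's inequality. In (b), Theorem 3.6 gives $d_{KS}((\delta-\mathbb E_y\delta)/\varsigma,Z)\to0$ and $\upsilon-\bar\upsilon\to0$ in probability. The formula follows. ∎

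### A.6. Probit regression

*Proof of Theorem 3.7.* The construction combines the latent variables of Albert and Chib (1993) with the Gaussian decoupling of Bauerschmidt and Bodineau (2019).

The average of $\Phi((\eta+\tau Z)/\sqrt{1-\tau^2})$ over $Z$ equals $\Phi(\eta)$. Integrating out $\beta$ therefore shows that $(z,\zeta)$ has potential

$$\frac{\|z\|^2}{2\tau^2}+\frac12\zeta^\top B^{-1}\zeta-\sum_k\log\Phi\Big(\frac{y_kz_k}{\sqrt{1-\tau^2}}\Big)-\sum_i\psi(\vartheta_i),$$

where $\psi(t)=\log\int e^{tb-\lambda b^2/2}\mu(db)$. This has the form (2.1) and satisfies Assumption 2.1, with $M=\operatorname{Diag}(\tau^{-2}I,B^{-1})\succeq I$.

Let $A_0=(X^\top/\tau^2,\ I)$. Then $A_0M^{-1}A_0^\top=\lambda I$, so $A_0^\top A_0\preceq\lambda M$. Since $\psi''\le1$ and $-\log\Phi$ is convex, the Hessian is $\succeq(1-\lambda)I$. Thus Assumption 2.2 holds.

The linear statistic $\tilde T=q^\top B^{-1}\zeta$ equals $T$ plus an independent centered Gaussian of variance $q^\top B^{-1}q\lesssim1$. Its covariances with $z_k$ and $\vartheta_i$ are the quantities in (3.1). By Theorem 3.1, $\tilde T$ is asymptotically normal. Dividing characteristic functions and using the bounded variances proves the first claim.

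For the second claim, use the norm $\|(z,\zeta)\|_*=\max(\|z\|_\infty/r(X),\|\zeta\|_\infty)$. A Neumann series shows that $B^{-1}$ is bounded in the sup norm by $(\lambda-\rho^2/\tau^2)^{-1}$. Also $\|A_0v\|_\infty\le2\|v\|_*$ and $\|A_0^\top u\|_*\le\tau^{-2}\|u\|_\infty$. So Lemma A.3 applies. Since $\|(0,B^{-1}q)\|_*\lesssim\|q\|_\infty$, condition (3.1) follows. ∎

## Appendix B. Proof of the lemmas from Appendix A

*Proof of Lemma A.1.* These facts are standard, and we recall the arguments.

(a) If $H_S\succeq I/K$, take $\mathcal W=L^2(\nu;\mathbb R^p)$. If $S=\emptyset$, let $\mathcal W$ be the closure of the gradient fields in $C_b^\infty$. By (A.1), $\mathcal Q_t\nabla g=\nabla e^{-t\mathcal L}g$. The spectral gap gives $\mathbb E\|\nabla e^{-t\mathcal L}g\|^2\le e^{-2t/K}\mathbb E\|\nabla g\|^2$.

In both cases, $\mathcal L+H_S\succeq I/K$ on $\mathcal W$. Hence $\mathbb E\|w\|^2\le K^2$ and $\mathcal B_S(w)\le K$. For $v\in\mathcal W$, we also have

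$$\mathbb E\|Dv\|_F^2\le\mathcal B_S(v)+\sup\|H_S\|\,\mathbb E\|v\|^2\lesssim\mathcal B_S(v).\tag{B.1}$$

(b) The identity $\operatorname{Cov}(T,F)=\int_0^\infty\mathbb E[(\nabla e^{-t\mathcal L}T)^\top\nabla F]\,dt$ gives (A.2). The upper variance bound is Assumption 2.2. For the lower bound, integration by parts gives $\operatorname{Cov}(z^\top\beta,z^\top\nabla V)=\|z\|^2$ and $\operatorname{Var}(z^\top\nabla V)=\mathbb E[z^\top Hz]\lesssim\|z\|^2$. Apply Cauchy–Schwarz.

(c) In (A.1), both $R_t$ and $\partial\xi_t/\partial x$ have norm at most $e^{-t/K}$. The derivative of $H_S$ in a unit direction has norm at most $L^4$. By variation of constants, the derivative of $R_t$ in a unit direction has norm at most $KL^4e^{-t/K}$. Integrating over $t$ bounds $w$ and $Dw$.

The same argument bounds each higher derivative of $R_t$ by a polynomial in $t$ times $e^{-t/K}$, so $w\in C_b^\infty$. Every linear tilt of $\nu$ has covariance $\preceq KI$, which gives the sub-Gaussian bound.

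(d) Apply the Poincaré inequality to $F^2$ and to $F$:

$$\mathbb EF^4\le4K(\mathbb EF^4)^{1/2}(\mathbb E\|\nabla F\|^4)^{1/2}+K^2\,\mathbb E\|\nabla F\|^4.$$

Young's inequality finishes the proof. ∎

*Proof of Proposition A.2.* By Lemma A.1(a), we may assume $\epsilon<1$. Put $b=\mathbb Ew$, so that $\|b\|\le K$.

**Step 1: a flow with fixed mean.** Define

$$w_t=\mathcal Q_tb+\int_0^t\mathcal Q_{t-s}\lambda_s\,ds,\qquad \lambda_t=\mathbb E[H_Sw_t].$$

Substituting the first equation into the second gives a linear Volterra equation for $\lambda_t\in\mathbb R^p$, which has a continuous solution. Thus $w_t\in C_b^\infty\cap\mathcal W$, and

$$\partial_tw_t=-(\mathcal L+H_S)w_t+\lambda_t,\qquad w_0=b.\tag{B.2}$$

The right side has mean zero, so $\mathbb Ew_t=b$ for all $t$.

**Step 2: convergence in $L^2$.** The field $e_t=w_t-w$ lies in $\mathcal W$, has mean zero, and solves $\partial_te_t=-(\mathcal L+H_S)e_t+\lambda_t-q$. Hence

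$$\frac d{dt}\mathbb E\|e_t\|^2=-2\mathcal B_S(e_t)\le-\frac2K\,\mathbb E\|e_t\|^2.$$

It follows that $\int_t^{t+1}\mathcal B_S(e_s)\,ds\lesssim e^{-2t/K}$. By (B.1), for each $t\ge0$ there is an $s\in[t,t+1]$ with

$$\mathbb E\|Dw_s-Dw\|_F^2\lesssim e^{-2t/K}.\tag{B.3}$$

**Step 3: growth of the Jacobian.** Let $G=Dw_t$. Since $\lambda_t$ does not depend on $\beta$, differentiating (B.2) gives

$$\partial_tG=-\mathcal LG-GH-H_SG-A^\top\operatorname{Diag}(\sigma)A,\qquad \sigma_k=1_{k\notin S}\,f_k'''(\eta_k)\,a_k^\top w_t.$$

The initial value is $G=0$.

Let $\mathcal N(G)=\operatorname{tr}[(G^\top G)^2]$ be the fourth power of the Schatten 4-norm, and put $m(t)=\mathbb E\mathcal N(G)$. The function $\mathcal N$ is convex, so

$$\mathbb E\langle\nabla\mathcal N(G),\mathcal LG\rangle=\sum_j\mathbb E\,\nabla^2\mathcal N(G)[\partial_jG,\partial_jG]\ge0.$$

Hölder's inequality for Schatten norms gives $|\langle\nabla\mathcal N(G),E\rangle|\le4\mathcal N(G)^{3/4}\mathcal N(E)^{1/4}$ for every matrix $E$. The matrices $H$, $H_S$ and $A$ have bounded operator norm. With Young's inequality, we obtain

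$$m'(t)\lesssim m(t)+\sum_k\mathbb E\sigma_k^4.$$

Split $w_t=b+(w_t-b)$ in the definition of $\sigma$. The constant part contributes

$$\sum_{k\notin S}\mathbb E[f_k'''(\eta_k)^4]\,(a_k^\top b)^4\le L^3\epsilon\sum_k|a_k^\top b|^3\lesssim\epsilon.$$

The other part has mean zero by Step 1, so Lemma A.1(d) applies:

$$\sum_k\mathbb E\big(a_k^\top(w_t-b)\big)^4\lesssim\sum_k\mathbb E\|G^\top a_k\|^4\le\mathbb E\|AGG^\top A^\top\|_F^2\le L^4m(t).$$

Thus $m'\le C_1(m+\epsilon)$ for a constant $C_1=C_1(K,L)$, and $m(0)=0$. Grönwall's inequality gives $m(t)\le\epsilon e^{C_1t}$.

**Step 4: choice of time.** The operator norm is bounded by both the Schatten 4-norm and the Frobenius norm. So (B.3) gives, for every $t\ge0$,

$$\mathbb E\|Dw\|^2\lesssim\epsilon^{1/2}e^{C_1t/2}+e^{-2t/K}.$$

Take $t=\log(1/\epsilon)/(2C_1)$, or let $t\to\infty$ if $\epsilon=0$. This proves the first bound, with $\gamma=\min\{1/4,\,1/(C_1K)\}$. The second follows from the Poincaré inequality. ∎

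*Proof of Lemma A.3.* By (A.2), $\operatorname{Cov}(q^\top\beta,\eta_k)=\int_0^\infty a_k^\top\mathbb E[\mathcal Q_sq]\,ds$. By (A.1) and Grönwall's inequality, $\|\mathcal Q_sq\|_*\le e^{C_2s}\|q\|_*$ pointwise, for a constant $C_2\ge1$. Use this for $s\le t$, and Lemma A.1(a) for $s>t$. We obtain

$$|\operatorname{Cov}(q^\top\beta,\eta_k)|\lesssim e^{C_2t}\|q\|_*+e^{-t/K}.$$

If $0<\|q\|_*<1$, take $t=\log(1/\|q\|_*)/(2C_2)$. If $\|q\|_*\ge1$, the trivial bound $KL$ suffices. ∎
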